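\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semi-$G$-normal versus $G$-normal in Convex Order:\\
the Worst-Case Price of Feedback among $m$ Scenarios is of Order $\log m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

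\begin{document}
\maketitle

\begin{abstract}
The semi-$G$-normal distribution describes a centred normal vector whose covariance is unknown but fixed in advance. The $G$-normal distribution also lets the covariance react to past observations. In dimension one, the two agree on convex test functions. We show that in higher dimensions this remains true exactly when the covariance set has a greatest element. We then measure the failure when the set is the convex hull of $m$ scenarios. For scenarios of any rank in any dimension, the $G$-normal expectation of a convex function of polynomial growth is at most its expectation under the semi-$G$-normal dilated by $C\log(2m)$. This order is optimal in the worst case, already for $m$ uncorrelated coordinates sharing a unit variance budget. In particular, the classical binary-search examples, which give $\sqrt{\log m}$, are not extremal. For normalized sums of $n$ sequentially independent semi-$G$-normal vectors, the worst-case dilation has order $\min\{\sqrt n,\log(2m)\}$. We give applications to convex confidence regions, normal mixtures and sequential Rademacher averages.
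\end{abstract}

\tableofcontents

\section{Introduction}

An analyst who cannot determine the covariance of a noise vector often keeps a finite list of scenarios $\Sigma_1,\dots,\Sigma_m$ and takes the worst case over their convex hull $\cC$. There are two ways to do this. One may assume that the covariances are selected independently of the noise, or one may allow them to depend on what has already been observed. The first assumption leads to the semi-$G$-normal distribution and a maximization over $m$ weights. The second leads to the $G$-normal distribution and a fully nonlinear PDE. This paper determines how much, in the worst case, the first calculation must be inflated to cover the second when the loss is convex.

\subsection{Introduction to the two normal distributions}

The $G$-normal distribution is the limit in Peng's central limit theorem under sublinear expectation \citep{peng2019}. \citet{lky2021} study the semi-$G$-normal as an intermediate object between it and the classical normal. They represent semi-sequential independence by volatility models without feedback, and sequential independence by models with feedback.

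One of their conclusions is that convex functions cannot detect the feedback in dimension one \citep[Sections 3.4 and 3.7]{lky2021}. The reason is that the largest variance is optimal whatever has happened before. The same paper defines the multivariate semi-$G$-normal. A set of matrices need not have a largest member, so it is natural to ask what becomes of this conclusion.

\subsection{Existing comparisons in higher dimensions}

The closest results known to us fall into three groups.

\begin{enumerate}
\item[A1] (Differences from the univariate case) Several familiar properties of the normal law fail for the multivariate $G$-normal \citep{bm2015}. Convex order is delicate even between a classical normal and a normal mixture \citep{jp2024}.

\item[A2] (Domination by one normal law) A martingale whose instantaneous covariance stays below a fixed matrix is dominated in convex order by the corresponding normal law; see \citet{abp2008}. \citet{vh2025}, building on \citet{liu2025}, proves such a comparison for all subgaussian vectors, up to a universal dilation. Since $\Sigma_i\preceq\sum_j\Sigma_j$, this approach gives a dilation of order $\sqrt m$ in our problem. A single normal law with covariance in $\cC$ can do no better: if the $\Sigma_i$ are the coordinate projections, a matrix above all of them has trace at least $m$.

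\item[A3] (Scenarios of rank one) With rank-one scenarios and a norm as test function, our problem compares sequential and classical Rademacher averages on $m$ points \citep{rst2015}. Binary search separates these by $\sqrt{\log m}$. This is the example of thresholds in learning theory \citep{littlestone1988,bps2009} and of the finite summation operators in Banach space theory \citep{wenzel2002}. In the other direction, the entropy estimates of \citet{rv2006} compare the two settings one scale at a time, as in \citet{bdgr2022}. A loss of $\sqrt{\log m}$ on each of about $\log m$ scales gives at best $(\log m)^{3/2}$ by this route.
\end{enumerate}

These lead to three questions.
\begin{enumerate}
\item[Q1] For which covariance sets does the univariate identity survive?
\item[Q2] How much smaller than $\sqrt m$ can the dilation be if we compare with the whole semi-$G$-normal, with no restriction on ranks or dimension?
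\item[Q3] Is binary search the most effective use of feedback?
\end{enumerate}

\subsection{Our main tools and results in this paper}

Proposition~\ref{prop:equal} answers Q1: the identity holds for all convex test functions if and only if $\cC$ has a greatest element. Our main result, Theorem~\ref{thm:main}, answers Q2 and Q3. If $W$ is semi-$G$-normal and $W^G$ is $G$-normal, with the same set generated by $m$ scenarios, then
\[
\hE[\varphi(W)]\le\hE[\varphi(W^G)]\le\hE\big[\varphi\big(C\log(2m)\,W\big)\big]
\]
for every convex $\varphi$ of polynomial growth. The order $\log m$ cannot be reduced uniformly over such sets. To our knowledge both bounds are new, including for scenarios of rank one.

For the upper bound, we repeatedly halve the information that a maximizer carries about the data. Each halving has a cost controlled by the resulting loss of knowledge about which scenarios were used. These losses telescope, and their total is of order at most $\log m$. The argument draws on information bounds for selection bias \citep{rz2016}, their combination with chaining \citep{aav2018,liu2025}, the information bottleneck \citep{tpb1999}, and entropy telescoping as used by \citet{rt2012}. The step specific to our problem is Lemma~\ref{lem:halve}.

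For the lower bound, we run about $\log m$ stages of binary searches. The location of each stage is an error-correcting encoding of the outcomes of the earlier stages. Feedback can follow this encoding, whereas a covariance fixed in advance cannot profit from many stages at once. The codes are random and satisfy a weighted form of list recovery \citep[see][]{gi2001}.

Section~\ref{sec:settings} fixes notation and lists the classical results we use. Section~\ref{sec:main} states the main results, and Section~\ref{sec:app} gives applications. Section~\ref{sec:concl} discusses what remains open. The longer proofs are in Section~\ref{sec:proofs}.

\section{Basic settings}\label{sec:settings}

The letters $c,C$ denote positive universal constants which may change from line to line. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. The vectors $\epsilon,\epsilon_1,\epsilon_2,\dots$ are classically independent and standard normal in $\R^d$. A \emph{convex test function} is a convex function $\R^d\to\R$ of polynomial growth. It belongs to the usual class $C_{l.Lip}$ of the $G$-expectation framework.

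\subsection{Distributions, independence and limiting results}

Let $\cC$ be a nonempty compact convex set of positive semidefinite $d\times d$ matrices. We work with the representations in \citet[Sections 3.5--3.7]{lky2021}, in their multivariate form, and take them as definitions.

\begin{defn}
A vector $W$ is \emph{semi-$G$-normal} with covariance set $\cC$ if
\[
\hE[\varphi(W)]=\max_{\Sigma\in\cC}\E[\varphi(\Sigma^{1/2}\epsilon)],\qquad\varphi\in C_{l.Lip}.
\]
Let $S_n=n^{-1/2}\sum_{l=1}^nW_l$, where the $W_l$ are \emph{sequentially independent} copies of $W$. Then $\hE[\varphi(S_n)]=v_0(0)$, where
\begin{equation}\label{eq:dp}
v_n=\varphi,\qquad v_{l-1}(x)=\max_{\Sigma\in\cC}\E[v_l(x+n^{-1/2}\Sigma^{1/2}\epsilon)].
\end{equation}
\end{defn}

Under \emph{semi-sequential} independence all $n$ covariances are chosen before any expectation is taken. Since $\cC$ is convex, the normalized sum then has the distribution of $W$. Comparing $S_n$ with $W$ therefore compares the two types of independence.

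The central limit theorem (\citealp{peng2019}; \citealp[Section 4.2]{lky2021}) states that
\begin{equation}\label{eq:clt}
\lim_{n\to\infty}\hE[\varphi(S_n)]=\hE[\varphi(W^G)],\qquad\varphi\in C_{l.Lip},
\end{equation}
where $W^G$ is $G$-normal with covariance set $\cC$. We write $S_\infty=W^G$.

\subsection{Basic results on Gaussian processes and information}

The following facts can be found in \citet[Chapters 7 and 8]{vershynin2018} and \citet{blm2013}. All Gaussian processes are centred and finitely indexed.

\begin{enumerate}
\item[(G1)] (Sudakov) If $N$ of the variables $X_t$ are pairwise at $L^2$-distance at least $\delta$, then $\delta\sqrt{\log N}\le C\,\E\max_tX_t$.
\item[(G2)] (Sudakov--Fernique) If $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\E\max_tX_t\le\E\max_tY_t$.
\item[(G3)] (Concentration) If $f$ is $D$-Lipschitz, then $\E e^{\lambda(f(\epsilon)-\E f(\epsilon))}\le e^{\lambda^2D^2/2}$ for all real $\lambda$. In particular $\operatorname{Var}f(\epsilon)\le D^2$.
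\item[(G4)] For $N$ Gaussian variables of variance at most $v$, $\E\max_tX_t^2\le Cv\log(2N)$.
\item[(G5)] (Dudley's bound for VC classes) Let the $Z_v$ be independent Gaussian variables with total variance $P$. If a class $\mathcal A$ of index sets shatters no two points, then $\E\max_{A\in\mathcal A}|\sum_{v\in A}Z_v|\le C\sqrt P$.
\end{enumerate}

We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, in nats. We use the chain rule, data processing, and the Donsker--Varadhan inequality $\E_P f\le\KL(P\|Q)+\log\E_Qe^f$.

\section{Our main results: the price of feedback}\label{sec:main}

\subsection{Setup in a classical filtered probability space}

Except in Section~\ref{sub:equal}, we take $\cC=\operatorname{conv}\{\Sigma_1,\dots,\Sigma_m\}$. Let $\Delta_m$ be the set of probability vectors in $\R^m$. For $a\in\R_+^m$ and $y\in\R^d$, put
\[
\Sigma(a)=\sum_ia_i\Sigma_i,\qquad Z_a=\Sigma(a)^{1/2}\epsilon,\qquad |y|_i=|\Sigma_i^{1/2}y|,\qquad |y|_a^2=\sum_ia_i|y|_i^2 .
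\]
A \emph{feedback model} is a finite sequence $p_1,\dots,p_n$ in $\Delta_m$, where $p_l$ is a measurable function of $\epsilon_1,\dots,\epsilon_{l-1}$. Its normalized sum and its \emph{allocation} are
\[
S=\frac1{\sqrt n}\sum_{l=1}^n\Sigma(p_l)^{1/2}\epsilon_l,\qquad \tau=\frac1n\sum_{l=1}^np_l\in\Delta_m .
\]
By measurable selection in \eqref{eq:dp}, $\hE[\varphi(S_n)]$ is the maximum of $\E\varphi(S)$ over feedback models of length $n$. Successive conditioning gives $\E S=0$ and
\begin{equation}\label{eq:exp}
\E\exp\big(\ip Sy-\tfrac12|y|_\tau^2\big)=1,\qquad y\in\R^d .
\end{equation}

\subsection{When convex functions cannot detect feedback}\label{sub:equal}

A constant covariance is always available, so $\hE[\varphi(W)]\le\hE[\varphi(S_n)]$.

\begin{prop}\label{prop:equal}
Let $\cC$ be any compact convex covariance set, and fix $n\in\{2,3,\dots,\infty\}$. Then $\hE[\varphi(S_n)]=\hE[\varphi(W)]$ for all convex test functions if and only if $\cC$ has a greatest element for $\preceq$.
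\end{prop}

Variance intervals and boxes of diagonal matrices have a greatest element. The set
\[
\mathcal D_m=\{\operatorname{diag}(p):p\in\Delta_m\}
\]
has none when $m\ge2$. It describes $m$ uncorrelated coordinates sharing a unit variance budget, and it will turn out to be extremal.

\subsection{Preparation: two information curves}\label{sub:upper}

We first consider $h(x)=\max_{t\in T}\ip xt$ for a finite nonempty $T\subset\R^d$. Let $s=\hE[h(W)]$. By homogeneity, and by considering two points of $T$,
\begin{equation}\label{eq:basic}
\E h(Z_a)\le s\Big(\sum_ia_i\Big)^{1/2},\qquad |t-t'|_i\le\sqrt{2\pi}\,s\quad(t,t'\in T).
\end{equation}

Fix a feedback model and write $\omega=(S,\tau)$. Auxiliary variables below may be defined on any extension of the probability space.

\begin{defn}
For $x>0$, the \emph{gain curve} and the \emph{allocation curve} are
\begin{align*}
g(x)&=\sup\big\{\E\ip St:\ t\text{ is random in }T,\ I(t;\omega)\le x\big\},\\
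e(x)&=\inf\big\{\E H(\E[\tau\mid F]):\ F\text{ is finitely valued},\ I(F;\omega)\le x\big\}.
\end{align*}
\end{defn}

Thus $g(x)$ is the part of $\E h(S)$ that can be collected with $x$ nats of information. If a scenario is drawn from $\tau$, then $e(x)$ is the least uncertainty about it that remains after $x$ nats. The function $e$ is nonincreasing and takes values in $[0,\log m]$.

\begin{lem}[Halving the information]\label{lem:halve}
For every $x>0$,
\[
g(6x)\le g(3x)+Cs\sqrt{1+e(x)-e(7x)} .
\]
\end{lem}

Information of order $m$ suffices to describe the allocation well enough that the rest of the problem is classical.

\begin{lem}\label{lem:top}
We have $\E h(S)\le g(4m)+Cs$.
\end{lem}

Only about $\log m$ halvings separate $4m$ from $1$, and the decrements of $e$ telescope. This gives the following bound.

\begin{thm}\label{thm:support}
Let $\cC$ be generated by $m$ scenarios, and let $h$ be the support function of a nonempty bounded subset of $\R^d$. For all $1\le n\le\infty$,
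\[
\hE[h(S_n)]\le C\log(2m)\,\hE[h(W)].
\]
\end{thm}

\subsection{Preparation: an extremal norm}\label{sub:lower}

Fix an integer $L\ge1$. There are $L$ \emph{stages}, and stage $j$ has $k_j=2^{7(L+j)}$ \emph{slots}. Each slot contains a binary search of depth $L$. An outcome of stage $j$ is therefore an element $\theta_j$ of $\Theta_j=(\{\pm1\}^L)^{k_j}$. For a lag $1\le\nu<L$, define
\[
\kappa_\nu=\begin{cases}4^{-\nu}&\text{if }4^\nu\le L,\\ 1/4&\text{otherwise,}\end{cases}
\qquad
\ell_\nu=\lceil6L2^{-\nu}\rceil+2/\kappa_\nu .
\]
We write $[N]=\{1,\dots,N\}$.

\begin{lem}[Codes]\label{lem:code}
Let $1\le j'<j\le L$ and $\nu=j-j'$. There is a map $\Phi_{j',j}:\Theta_{j'}\to[2^{\ell_\nu}]^{k_j}$ with the following property. If $w_{b,z}\ge0$ and $\sum_zw_{b,z}\le B$ for each $b\in[k_j]$, then fewer than $k_j$ elements $y\in\Theta_{j'}$ satisfy
\begin{equation}\label{eq:code}
\sum_bw_{b,\Phi_{j',j}(y)_b}>\kappa_\nu\sum_{b,z}w_{b,z}+16^{-\nu}Bk_j .
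\end{equation}
\end{lem}

Fix such codes. For $\theta=(\theta_1,\dots,\theta_L)$, the \emph{address} of slot $b$ in stage $j$ is
\[
a_{j,b}(\theta)=\big(\Phi_{j',j}(\theta_{j'})_b\big)_{1\le j'<j}\in\prod_{1\le j'<j}[2^{\ell_{j-j'}}].
\]
Addresses in stage $1$ are empty. We use one coordinate for each quadruple $(j,b,a,v)$, where $b\in[k_j]$, $a$ belongs to the product above, and $v$ is a sign string of length less than $L$. Since
\[
\sum_{\nu<L}\ell_\nu\le7L+8L+\tfrac83L\le18L,
\]
there are at most $L\cdot2^{14L}\cdot2^{18L}\cdot2^L\le2^{34L}$ coordinates.

For $m\ge2^{34L}$, define $t_\theta\in\R^m$ as follows. For each $j$, $b$ and $u\in[L]$, its entry at
\[
\big(j,\ b,\ a_{j,b}(\theta),\ (\theta_{j,b,1},\dots,\theta_{j,b,u-1})\big)
\]
is $k_j^{-1/2}\theta_{j,b,u}$. All other entries are zero. Finally, let
\[
\|x\|_L=|x|+\max_\theta|\ip x{t_\theta}|.
\]

\begin{thm}\label{thm:example}
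Let $m\ge2^{34L}$, $\cC=\mathcal D_m$ and $L^2\le n\le\infty$. Then
\[
\hE[\|W\|_L]\le C\qquad\text{and}\qquad\hE[\|S_n\|_L]\ge L/\sqrt\pi .
\]
\end{thm}

\begin{rem}
One stage gives the usual advantage $\sqrt L$ of binary search. Chaining $L$ stages gives a second factor $\sqrt L$. Writing $L$ bits about each earlier stage into an address would require $2^{L^2}$ addresses and cancel this improvement. The geometric growth of $k_j$ lets us spread the description of a distant stage over many slots, so that an address needs only $O(L)$ bits.
\end{rem}

\subsection{The sharp comparison for convex functions}\label{sub:main}

To pass from support functions to convex functions, we use a statement about convex sets.

\begin{prop}\label{prop:set}
Let $\cC$ be generated by $m$ scenarios. Let $B\subset\R^d$ be closed and convex, and let $0<\alpha\le1/8$. If $\PP(Z_p\notin B)\le\alpha$ for every $p\in\Delta_m$, then every feedback model satisfies
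\[
\PP\big(S\notin C\log(2m)\,B\big)\le\alpha^2 .
\]
\end{prop}

\begin{defn}
Let $K(m,n)$ be the least $K\ge1$ such that
\[
\hE[\varphi(S_n)]\le\hE[\varphi(KW)]
\]
in every dimension, for every set generated by $m$ scenarios and every convex test function $\varphi$.
\end{defn}

The right-hand side is nondecreasing in $K\ge0$, because $K\mapsto\E\varphi(KZ_p)$ is even and convex.

\begin{thm}[The price of feedback]\label{thm:main}
For all $m\ge1$ and $1\le n\le\infty$,
\[
c\min\{\sqrt n,\log(2m)\}\le K(m,n)\le C\min\{\sqrt n,\log(2m)\}.
\]
The lower bound already holds for $\cC=\mathcal D_m$ with a norm as test function.
\end{thm}

\section{Applications of the comparison}\label{sec:app}

\subsection{How to protect a confidence region against feedback}

Suppose that we observe $Y_l=\mu+\Sigma(p_l)^{1/2}\epsilon_l$ for $l\le n$. Choose a closed convex set $B$ with probability at least $1-\alpha$ under every normal law $N(0,\Sigma)$, $\Sigma\in\cC$, where $\alpha\le1/8$. By Proposition~\ref{prop:set}, the region
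\[
\big\{\mu:\sqrt n(\bar Y-\mu)\in C\log(2m)\,B\big\}
\]
has coverage at least $1-\alpha^2$ under every feedback model. This is a multivariate counterpart, for a mean, of the robust interval in \citet[Section 5.4]{lky2021}. It is conservative, but it requires no backward iteration and its inflation factor does not depend on $d$ or $n$.

\subsection{How to replace a feedback model by a normal mixture}

In Theorem~\ref{thm:main} the maximizing covariance depends on $\varphi$. A single mixture can serve all $\varphi$ at once.

\begin{cor}
For every feedback model on $m$ scenarios there is a random $\pi\in\Delta_m$, independent of $\epsilon$, such that $Y=\Sigma(\pi)^{1/2}\epsilon$ satisfies
\[
\E\varphi(S)\le\E\varphi(KY)\quad\text{for all convex }\varphi:\R^d\to\R,\qquad K=C\log(2m).
\]
Consequently $S$ and $Y$ can be coupled so that $S=K\,\E[Y\mid S]$.
\end{cor}

\begin{proof}
Consider $\int\E\varphi(KZ_p)\,\mu(dp)-\E\varphi(S)$, where $\mu$ is a probability measure on $\Delta_m$ and $\varphi$ is convex and Lipschitz. This expression is affine in each argument and weakly continuous in $\mu$, which ranges over a compact convex set. By Theorem~\ref{thm:main}, its maximum over $\mu$ is nonnegative for each $\varphi$. The minimax theorem \citep{fan1953} gives one $\mu$ for which it is nonnegative for all such $\varphi$. Every finite convex function is an increasing limit of Lipschitz convex functions, which proves the first assertion. The second is Strassen's characterization of convex order by martingale couplings \citep{strassen1965}.
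\end{proof}

\subsection{How to compare sequential and classical Rademacher averages}

Let $\cF$ be a nonempty bounded class of real functions on $[m]$, and let $\zeta_1,\zeta_2,\dots$ be independent uniform signs. Define
\[
r(\cF)=\sup_{N\ge1}\ \max_{x_1,\dots,x_N\in[m]}\frac1{\sqrt N}\,\E\sup_{f\in\cF}\sum_{l=1}^N\zeta_lf(x_l).
\]
Define $r^{\rm seq}(\cF)$ in the same way, allowing $x_l$ to depend on $\zeta_1,\dots,\zeta_{l-1}$. Both quantities include a supremum over the sample size.

\begin{cor}
The supremum of $r^{\rm seq}(\cF)/r(\cF)$ over classes on $[m]$ with $r(\cF)>0$ lies between $c\log(2m)$ and $C\log(2m)$.
\end{cor}

\begin{proof}
View $\cF$ as a subset of $\R^m$ with support function $h$, and take $\cC=\mathcal D_m$. The classical central limit theorem gives $\hE[h(W)]\le r(\cF)$. Write a standard normal variable as its sign times its modulus, and apply Jensen's inequality given the signs. This gives
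\[
r(\cF)\le\sqrt{\pi/2}\,\hE[h(W)],\qquad r^{\rm seq}(\cF)\le\sqrt{\pi/2}\,\sup_N\hE[h(S_N)].
\]
The upper bound follows from Theorem~\ref{thm:support}.

For the lower bound we may assume $L=\lfloor(\log_2m)/34\rfloor\ge1$. Take $\cF=\{\pm t_\theta\}$, so that $r(\cF)\le C$ by Theorem~\ref{thm:example}. Run the stages in order. In each slot of stage $j$, query the current coordinate $k_L/k_j$ times, and let the majority sign be the next entry of $\theta_{j,b}$, with ties resolved as $+1$. By Khintchine's inequality, each of the $Lk_j$ coordinates visited in that stage contributes at least $\sqrt{k_L/2}/k_j$ in expectation. There are $N=L^2k_L$ queries in total, so $r^{\rm seq}(\cF)\ge L/\sqrt2$.
\end{proof}

\section{Conclusions and extensions}\label{sec:concl}

The exact agreement between semi-$G$-normal and $G$-normal on convex functions requires a greatest covariance. With $m$ scenarios, agreement up to a logarithmic dilation survives in every dimension. Table~\ref{tb} summarizes the comparisons.

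\begin{table}[ht]
\centering
\caption{Dilations for convex comparison with a $G$-normal on $m$ scenarios}\label{tb}
\begin{tabular}{ll}
\toprule
Situation & Order of the dilation\\
\midrule
$\cC$ has a greatest element & $1$\\
One binary search, against the semi-$G$-normal & $\sqrt{\log m}$\\
Worst case, against the semi-$G$-normal & $\log m$\\
Worst case, against one normal with covariance in $\cC$ & $\sqrt m$\\
\bottomrule
\end{tabular}
\end{table}

We have not optimized the constants, and we do not know whether $K(m,\infty)/\log m$ converges. Our results concern convex functions of the normalized sum. Concave functions and convex functions of the whole path are not covered. It would also be useful to describe the best dilation for a given $\cC$, which can be much smaller than the worst case.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section~\ref{sub:equal}}

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
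The recursion \eqref{eq:dp} preserves convexity. If $\Sigma\preceq\bar\Sigma$, then $N(0,\bar\Sigma)$ is obtained from $N(0,\Sigma)$ by adding independent centred noise. By Jensen's inequality, a greatest element is therefore optimal at every step. This proves sufficiency, using \eqref{eq:clt} when $n=\infty$.

Suppose that there is no greatest element. After restricting to the span of the ranges of the matrices in $\cC$, we may assume that $\cC$ contains an invertible matrix. After a linear change of coordinates, the identity matrix maximizes the determinant on $\cC$. The first-order condition gives $\tr\Sigma\le d$ on $\cC$. With $u$ uniform on the unit sphere,
\[
\E|\Sigma^{1/2}\epsilon|=\E|\epsilon|\;\E(u^\top\Sigma u)^{1/2}\le\E|\epsilon|,\qquad\Sigma\in\cC,
\]
and equality holds only at the identity.

Since the identity is not greatest, there are $\Sigma'\in\cC$ and a unit vector $y$ with $y^\top\Sigma'y>1$. Let $\varphi(x)=|x|+\delta\ip xy^2$, and let $\Sigma_\delta$ attain $\hE[\varphi(W)]$. By compactness, $\Sigma_\delta$ tends to the identity as $\delta\downarrow0$. Fix $\delta>0$ so small that $\Sigma_\delta$ is invertible and $\beta=y^\top(\Sigma'-\Sigma_\delta)y>0$.

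For finite $n\ge2$, use $\Sigma_\delta$ throughout, except that the last step uses $\Sigma'$ if the current normalized sum $x$ satisfies $|x|>d/(\delta\beta)$. This event has positive probability. For all $\Sigma\in\cC$,
\[
0\le\E|x+n^{-1/2}\Sigma^{1/2}\epsilon|-|x|\le\frac d{2n|x|}.
\]
Hence the switch raises the conditional expectation of $\varphi$ by at least $\delta\beta/(2n)$, and $\hE[\varphi(S_n)]>\hE[\varphi(W)]$. Finally, grouping the steps into two blocks shows that $\hE[\varphi(S_n)]\ge\hE[\varphi(S_2)]$ for even $n$. The case $n=\infty$ follows from \eqref{eq:clt}.
\end{proof}

\subsection{Proofs in Section~\ref{sub:upper}}

If $s=0$, then \eqref{eq:basic} shows that $\ip St$ does not depend on $t\in T$, and all assertions are immediate. We assume $s>0$ and prepare three facts.

First, let $a\in\R^m_+$ with $\sum_ia_i\le2$, and let $k\ge1$. Applying (G1) and \eqref{eq:basic} to a maximal separated subset, we can fix $N(a,k)\subset T$ such that
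\begin{equation}\label{eq:net}
\log|N(a,k)|\le k,\qquad\min_{t'\in N(a,k)}|t-t'|_a\le Cs/\sqrt k\quad(t\in T).
\end{equation}
Nearest points will be selected by a fixed rule.

Second, if $X$ is finitely valued and $y=y(X)\in\R^d$, then
\begin{equation}\label{eq:info}
\E\ip Sy\le\big(2I(X;\omega)\,\E|y|_\tau^2\big)^{1/2}.
\end{equation}
Indeed, apply the Donsker--Varadhan inequality to the joint law of $(X,\omega)$ and the product of its marginals. By \eqref{eq:exp}, this gives $\lambda\E\ip Sy-\frac{\lambda^2}2\E|y|_\tau^2\le I(X;\omega)$. It remains to optimize over $\lambda>0$.

The third fact says that accuracy on sampled scenarios implies accuracy on all scenarios, once we average over the sample. Taking this average before squaring avoids a loss from rare large errors.

\begin{lem}[Sampling the scenarios]\label{lem:sample}
Fix $t\in T$ and $q\in\Delta_m$. Let $U_1,\dots,U_k$ be independent with law $q$, and let $\hat q$ be their empirical law. Let $t'$ be the nearest point to $t$ in $N(\hat q,k)$ for $|\cdot|_{\hat q}$. Then
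\[
|t-\E t'|_q\le Cs/\sqrt k .
\]
\end{lem}

\begin{proof}
Since $|t-\E t'|_i\le\E|t-t'|_i$, by duality it suffices to prove
\[
\E\sum_iq_if_i|t-t'|_i\le Cs/\sqrt k
\]
for each deterministic $f\in\R_+^m$ with $\sum_iq_if_i^2=1$. The left-hand side is at most
\[
\E\frac1k\sum_lf_{U_l}|t-t'|_{U_l}
+\E\max_{z\in T}\Big(\sum_iq_if_i|t-z|_i-\frac1k\sum_lf_{U_l}|t-z|_{U_l}\Big).
\]
The first term is at most $Cs/\sqrt k$, by the Cauchy--Schwarz inequality and \eqref{eq:net}. By symmetrization, and by replacing the signs with independent standard normal variables $\gamma_l$, the second term is at most
\[
\frac{\sqrt{2\pi}}k\,\E\max_{z\in T}\sum_l\gamma_lf_{U_l}|t-z|_{U_l}.
\]
Condition on the sample and put $a_i=f_i^2\,\#\{l:U_l=i\}$. By the triangle inequality, the increment of this Gaussian process between $z$ and $z'$ has variance at most $|z-z'|_a^2$. By (G2) and \eqref{eq:basic}, its expected maximum is at most $s(\sum_lf_{U_l}^2)^{1/2}$. The mean of this quantity is at most $s\sqrt k$.
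\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Let $t$ be random in $T$ with $I(t;\omega)\le6x$. Put
\[
\Lambda=1+e(x)-e(7x)\ge1,\qquad k=\lfloor x/\Lambda\rfloor .
\]
If $k=0$, fix $t_0\in T$ and apply \eqref{eq:info} to $t-t_0$. By \eqref{eq:basic}, $\E\ip St\le Cs\sqrt x\le Cs\sqrt\Lambda$. This suffices because $g(3x)\ge0$. From now on $k\ge1$, so that $k\ge x/(2\Lambda)$.

\emph{Step 1: construction of a less informative point.} Choose a finitely valued $F$ with
\[
I(F;\omega)\le x,\qquad\E H(\E[\tau\mid F])\le e(x)+1,
\]
and make it conditionally independent of $t$ given $\omega$. Then $X=(t,F)$ satisfies $I(X;\omega)\le7x$. Let $q=\E[\tau\mid X]$ and $q^0=\E[\tau\mid F]$. Since $\E[q\mid F]=q^0$,
\begin{equation}\label{eq:kl}
\E\,\KL(q\|q^0)=\E H(q^0)-\E H(q)\le\Lambda .
\end{equation}
Given $(X,\omega)$, draw $U=(U_1,\dots,U_k)$ from $q^{\otimes k}$. Construct $t'$ from $t$ and $U$ as in Lemma~\ref{lem:sample}. The pair $(U,t')$ is conditionally independent of $\omega$ given $X$.

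\emph{Step 2: its information.} By data processing and \eqref{eq:kl},
\[
I(U;\omega\mid F)\le I(U;X\mid F)\le\E\,\KL\big(q^{\otimes k}\,\|\,(q^0)^{\otimes k}\big)\le k\Lambda\le x .
\]
Given $U$, the point $t'$ has at most $e^k$ possible values. Hence
\[
I(t';\omega)\le I(F;\omega)+I(U;\omega\mid F)+H(t'\mid U)\le3x,
\]
and so $\E\ip S{t'}\le g(3x)$.

\emph{Step 3: the loss of gain.} Let $y=t-\E[t'\mid X]$. Conditional independence gives $\E\ip S{t-t'}=\E\ip Sy$. Since $y$ is a function of $X$, we have $\E|y|_\tau^2=\E|y|_q^2$. Lemma~\ref{lem:sample}, applied given $X$, bounds this by $Cs^2/k$. Now \eqref{eq:info} yields
\[
\E\ip S{t-t'}\le\big(14x\cdot Cs^2/k\big)^{1/2}\le Cs\sqrt\Lambda .
\]
Taking the supremum over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
We first show that for $a\in\R_+^m$ and every nonnegative convex $\psi$,
\begin{equation}\label{eq:complete}
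\E\big[\psi(S)\mathbf 1_{\{\tau\le a\}}\big]\le\E\psi(Z_a),
\end{equation}
where $\tau\le a$ is meant coordinatewise. Keep step $l$ of the model only if $n^{-1}\sum_{l'\le l}p_{l'}\le a$. This decision is predictable. The resulting sum $S'$ and allocation $\tau'\le a$ therefore satisfy \eqref{eq:exp}, and $S'=S$ on $\{\tau\le a\}$. Let $\epsilon$ be independent of the model. By \eqref{eq:exp}, the vector $S'+\Sigma(a-\tau')^{1/2}\epsilon$ has the Laplace transform of $Z_a$. Conditional Jensen's inequality gives \eqref{eq:complete}.

Round the allocation upwards by setting $\bar\tau_i=\lceil m\tau_i\rceil/m$. Then $\sum_i\bar\tau_i\le2$, and $\bar\tau$ has at most $\binom{3m}m\le8^m$ possible values. Let $t^*$ attain $h(S)$, and let $\hat t$ be its nearest point in $N(\bar\tau,m)$ for $|\cdot|_{\bar\tau}$. Since $H(\hat t)\le m\log8+m\le4m$, we have $\E\ip S{\hat t}\le g(4m)$.

Let $\delta=Cs/\sqrt m$ be the radius in \eqref{eq:net}. For each possible value $a$ of $\bar\tau$, put
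\[
h_a(x)=\max\{\ip x{t-t'}:t,t'\in T,\ |t-t'|_a\le\delta\}.
\]
Then $\ip S{t^*-\hat t}\le h_{\bar\tau}(S)$. Moreover $\E h_a(Z_a)\le2\sqrt2\,s$, and $h_a(Z_a)$ is a $\delta$-Lipschitz function of $\epsilon$. By Jensen's inequality, \eqref{eq:complete} and (G3), for $\lambda>0$,
\[
e^{\lambda\E h_{\bar\tau}(S)}\le\sum_a\E\big[e^{\lambda h_a(S)}\mathbf 1_{\{\tau\le a\}}\big]\le8^m\exp\big(2\sqrt2\,\lambda s+\lambda^2\delta^2/2\big).
\]
Taking $\lambda=m/s$ gives $\E h_{\bar\tau}(S)\le Cs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
First let $T$ and $n$ be finite, and fix a feedback model. By \eqref{eq:basic} and \eqref{eq:info}, $g(1)\le Cs$. Let $J=\lceil\log_2(4m)\rceil$. Apply Lemma~\ref{lem:top}, and then Lemma~\ref{lem:halve} with $3x=2^j$ for $0\le j<J$:
\[
\E h(S)\le Cs+Cs\sum_{j=0}^{J-1}\big(1+e(2^{j-2})-e(2^{j+2})\big)^{1/2}.
\]
The differences of $e$ sum to at most $4\log m$. By the Cauchy--Schwarz inequality,
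\[
\E h(S)\le Cs+Cs\sqrt{J(J+4\log m)}\le Cs\log(2m).
\]
We now maximize over feedback models. Bounded sets are handled by approximation with finite subsets, and $n=\infty$ by \eqref{eq:clt}.
\end{proof}

\subsection{Proofs in Section~\ref{sub:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Write $k=k_j$, $k'=k_{j'}$, $\kappa=\kappa_\nu$ and $\ell=\ell_\nu$. Both $\kappa k$ and $16^{-\nu}k$ are integers. Choose all symbols of the code independently and uniformly.

Given $k$ distinct messages, call a slot \emph{bad} if more than $\kappa k$ of them have the same symbol there. Since $\ell\kappa\ge2$, a slot is bad with probability at most $2^k2^{-\ell\kappa k}\le2^{-\ell\kappa k/2}$. The slots are independent. Thus the probability that some set of $k$ messages has at least $16^{-\nu}k$ bad slots is at most
\[
2^{Lk'k}\cdot2^k\cdot2^{-\ell\kappa16^{-\nu}k^2/2}.
\]
This is less than one, because
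\[
\ell\kappa16^{-\nu}k\ge6L2^{-\nu}\cdot4^{-\nu}\cdot16^{-\nu}\cdot2^{7\nu}k'=6Lk'.
\]
Fix a code for which no such set exists. Average the left-hand side of \eqref{eq:code} over any $k$ distinct messages. A bad slot contributes at most $B$, and any other slot $b$ contributes at most $\kappa\sum_zw_{b,z}$. Hence the $k$ messages cannot all satisfy \eqref{eq:code}.
\end{proof}

The next lemma is the classical fact that one binary tree offers little to a covariance fixed in advance.

\begin{lem}\label{lem:tree}
Let $Z_v$ be independent centred normal variables, indexed by the sign strings of length less than $L$, with total variance $P$. Then
\[
R=\max_{y\in\{\pm1\}^L}\Big|\sum_{u=1}^Ly_uZ_{(y_1,\dots,y_{u-1})}\Big|\qquad\text{satisfies}\qquad\E R^4\le CP^2 .
\]
\end{lem}

\begin{proof}
Let $A_y^\pm$ be the set of $v$ such that $(v,\pm1)$ is a prefix of $y$. The sum in question is $\sum_{A_y^+}Z_v-\sum_{A_y^-}Z_v$. For two strings $v,v'$, the sets $\{y:v\in A_y^+\}$ and $\{y:v'\in A_y^+\}$ are nested or disjoint. So the class $\{A_y^+\}$ shatters no two points, and the same holds for $\{A_y^-\}$. By (G5), $\E R\le C\sqrt P$. Since $R$ is $\sqrt P$-Lipschitz in the underlying standard normal variables, (G3) gives the fourth moment.
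\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\textbf{(With feedback)} By \eqref{eq:clt} we may assume that $n$ is finite. Form $L^2$ consecutive blocks of $\lfloor n/L^2\rfloor$ steps, indexed lexicographically by $(j,u)\in[L]^2$. Each block takes a fraction $\beta\ge1/(2L^2)$ of the time.

At the start of block $(j,u)$, the outcomes $\theta_1,\dots,\theta_{j-1}$ and the first $u-1$ signs in every slot of stage $j$ have been determined. During the block, spread the variance uniformly over the $k_j$ coordinates
\[
\big(j,\ b,\ a_{j,b}(\theta),\ (\theta_{j,b,1},\dots,\theta_{j,b,u-1})\big),\qquad b\in[k_j].
\]
Each receives an increment with law $N(0,\beta/k_j)$. Define $\theta_{j,b,u}$ to be its sign.

The block contributes $k_j\cdot k_j^{-1/2}\cdot\sqrt{2\beta/(\pi k_j)}=\sqrt{2\beta/\pi}$ to $\E\ip S{t_\theta}$. Any remaining steps come after $\theta$ is determined and contribute zero. Hence $\E\|S\|_L\ge L^2\sqrt{2\beta/\pi}\ge L/\sqrt\pi$.

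\medskip
\textbf{(Without feedback)} Fix $p\in\Delta_m$. Since $\E|Z_p|\le1$, it suffices to bound $\E\max_\theta|\ip{Z_p}{t_\theta}|$. Write
\[
p_{j,b,a}=\sum_vp_{j,b,a,v},\qquad p_{j,b}=\sum_ap_{j,b,a},\qquad P_j=\sum_bp_{j,b},
\]
so that $\sum_jP_j\le1$. Decompose $\ip{Z_p}{t_\theta}=\sum_jX_j(\theta)$ by stages. The variable $X_j(\theta)$ depends on $\theta$ only through $\theta_1,\dots,\theta_j$. It is centred normal with variance at most $P_j/k_j$.

\emph{Step 1: reduction to the variance placed at the correct addresses.} Define the deterministic quantity
\[
A_j(\theta)=k_j^{-1/2}\sum_b\sqrt{p_{j,b,a_{j,b}(\theta)}}\le\sqrt{P_j}.
\]
Let $R_{j,b,a}$ be the variable of Lemma~\ref{lem:tree} for the tree at $(j,b,a)$. Put $\rho_j=\sum_{b,a}R_{j,b,a}^4/p_{j,b,a}$, omitting terms with zero denominator. Then $\E\rho_j\le CP_j$. H\"older's inequality with exponents $2,4,4$ gives, for all $\theta$,
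\begin{equation}\label{eq:holder}
|X_j(\theta)|\le k_j^{-1/2}\sum_bR_{j,b,a_{j,b}(\theta)}\le A_j(\theta)^{1/2}\rho_j^{1/4}.
\end{equation}

\emph{Step 2: free and listed stages.} For $r\in[L]$, call slot $b$ of stage $j$ \emph{$r$-light} if $p_{j,b}\le4^rP_j/k_j$. For $0\le j'<j$, let $Q_{j,r}^{j'}(\theta)$ be the sum of $p_{j,b,a}$ over the $r$-light slots $b$ and the addresses $a$ that agree with $a_{j,b}(\theta)$ in their first $j'$ components. This quantity depends only on $\theta_1,\dots,\theta_{j'}$. It is nonincreasing in $j'$ and is at most $P_j$.

Call a stage $j'\ge1$ \emph{free} for $\theta$ if
\begin{equation}\label{eq:free}
Q_{j,r}^{j'}(\theta)\le\kappa_{j-j'}\,Q_{j,r}^{j'-1}(\theta)+16^{-(j-j')}4^rP_j\qquad\text{for all }j'<j\le L,\ r\in[L].
\end{equation}
Otherwise call it \emph{listed}. These notions depend on $p$ and $\theta_1,\dots,\theta_{j'}$, but not on $Z_p$.

Fix $\theta_1,\dots,\theta_{j'-1}$ and a pair $(j,r)$. For an $r$-light slot $b$, let $w_{b,z}$ be the total weight of the addresses whose first $j'-1$ components are correct and whose $j'$th component is $z$. For other slots let $w_{b,z}=0$. Lemma~\ref{lem:code} with $B=4^rP_j/k_j$ shows that fewer than $k_j$ values of $\theta_{j'}$ violate \eqref{eq:free} for this pair. Therefore,
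\begin{equation}\label{eq:list}
\text{given }\theta_1,\dots,\theta_{j'-1},\text{ at most }L^2k_L\le2^{16L}\text{ values of }\theta_{j'}\text{ make stage }j'\text{ listed.}
\end{equation}

\emph{Step 3: free stages reduce all later gains.} Fix $\theta$ and $j$. Suppose that $r\in[L]$ satisfies
\begin{equation}\label{eq:product}
\prod_{j'\le j-r,\ j'\text{ free}}\kappa_{j-j'}\le4^{-r}.
\end{equation}
Use \eqref{eq:free} at the stages in this product and monotonicity at the others. This gives
\[
Q_{j,r}^{j-1}(\theta)\le4^{-r}P_j+4^rP_j\sum_{\nu\ge r}16^{-\nu}\le4\cdot4^{-r}P_j .
\]
By the Cauchy--Schwarz inequality, the $r$-light slots contribute at most $2\cdot2^{-r}\sqrt{P_j}$ to $A_j(\theta)$. There are at most $4^{-r}k_j$ other slots, and they contribute at most $2^{-r}\sqrt{P_j}$. With \eqref{eq:holder}, we obtain
\begin{equation}\label{eq:decay}
X_j(\theta)^2\le3\cdot2^{-r}\sqrt{P_j\rho_j}\le3\cdot2^{-r}(P_j+\rho_j).
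\end{equation}
This inequality also holds for $r=0$, without any condition.

Let $f$ be the number of free stages before $j$. Let $j^-$ be the last of them, with $j^-=0$ if there is none, and put $\nu=j-j^-$. We will use \eqref{eq:decay} with two choices of $r$.
\begin{enumerate}
\item[(a)] We may always take $r=\lfloor f/2\rfloor$. If $r\ge1$, the product in \eqref{eq:product} has at least $f-r+1\ge r$ factors, each at most $1/4$.
\item[(b)] If $j^-\ge1$ and $4^\nu\le L$, we may take $r=\nu$, because the product contains $\kappa_\nu=4^{-\nu}$.
\end{enumerate}

\emph{Step 4: long runs of listed stages offer few choices.} Consider a pair $0\le j'<j$ with lag $\nu=j-j'$, such that $j'=0$ or $4^\nu>L$. Let $Y_{j',j}$ be the maximum of $X_j(\theta)^2$ over those $\theta$ for which all the stages $j'+1,\dots,j$ are listed. Set $Y_{j',j}=0$ if there is no such $\theta$.

This is a maximum over a deterministic set of prefixes $(\theta_1,\dots,\theta_j)$. By \eqref{eq:list}, its size $N$, if nonzero, satisfies
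\[
\log(2N)\le C\big(Lk_{j'}\mathbf 1_{\{j'\ge1\}}+L\nu\big)\le C\,2^{-5\nu}k_j .
\]
For the last inequality, $Lk_{j'}/k_j=L2^{-7\nu}\le2^{-5\nu}$ when $4^\nu>L$, and $L\nu/k_j\le\nu2^{-7\nu}$ in all cases. Thus (G4) gives $\E Y_{j',j}\le C2^{-5\nu}P_j$. Summing over these $j'$, define
\[
V_j=P_j+\rho_j+\sum_{j'}2^{j-j'}Y_{j',j}.
\]
The variable $V_j$ does not depend on $\theta$, and $\E V_j\le CP_j$.

\emph{Step 5: summation over the stages.} Fix $\theta$, and attach to each $j$ the numbers $f$ and $\nu$ of Step 3. By (a), $X_j(\theta)^2\le C2^{-f/2}V_j$. If $j$ is listed, we also have $X_j(\theta)^2\le C2^{-\nu}V_j$. This follows from (b) when it applies, and otherwise from Step 4 with $j'=j^-$. Taking a geometric mean, we get $X_j(\theta)^2\le C\lambda_j(\theta)V_j$, where
\[
\lambda_j(\theta)=\begin{cases}2^{-f/2}&\text{if $j$ is free},\\ 2^{-f/4-\nu/2}&\text{if $j$ is listed}.\end{cases}
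\]
Distinct free stages have distinct values of $f$. Distinct listed stages have distinct pairs $(f,\nu)$. Hence $\sum_j\lambda_j(\theta)\le C$ for every $\theta$. By the Cauchy--Schwarz inequality,
\[
\E\max_\theta\Big|\sum_jX_j(\theta)\Big|\le C\,\E\Big(\sum_jV_j\Big)^{1/2}\le C\Big(\sum_jP_j\Big)^{1/2}\le C .
\]
The bound is uniform in $p$, so $\hE[\|W\|_L]\le C$.
\end{proof}

\subsection{Proofs in Section~\ref{sub:main}}

\begin{proof}[Proof of Proposition~\ref{prop:set}]
The vectors $S$ and $Z_p$ lie in the range of $\sum_i\Sigma_i$. Restricting to this space, we may assume that some $Z_p$ is nondegenerate. The symmetric convex set $B_0=B\cap(-B)$ satisfies $\PP(Z_p\notin B_0)\le2\alpha\le1/4$ for every $p$, so it has nonempty interior. Its gauge $\|\cdot\|$ is therefore a seminorm, equal to the support function of the compact polar set $T$.

Let $D=\max_{t\in T}\max_i|t|_i$. We may assume $D>0$, since otherwise $B_0$ is the whole space. Considering a pair $(t,i)$ that attains $D$, we see that a standard normal variable $\gamma$ satisfies $\PP(D|\gamma|>1)\le2\alpha\le1/4$. The lower bound for the normal tail then gives
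\[
D\le1,\qquad D^2\le C/\log(1/\alpha).
\]
Each $\|Z_p\|$ has a median at most $1$ and, by (G3), variance at most $1$. Hence $\hE[\|W\|]\le2$.

Run \eqref{eq:dp} with $v_n=\|\cdot\|$. Theorem~\ref{thm:support} gives $v_0(0)\le C\log(2m)$. By backward induction, $|v_l(x)-v_l(x')|\le\|x-x'\|$. So $v_l(x+n^{-1/2}\Sigma(p)^{1/2}\epsilon)$ is a $(D/\sqrt n)$-Lipschitz function of $\epsilon$, and its mean is at most $v_{l-1}(x)$. Applying (G3) conditionally at each step, we obtain
\[
\E e^{\lambda\|S\|}\le\exp\big(\lambda v_0(0)+\lambda^2D^2/2\big),\qquad\lambda\ge0 .
\]
Thus $\PP(\|S\|>v_0(0)+u)\le e^{-u^2/(2D^2)}$ for $u>0$. A sufficiently large universal $u$ makes this at most $\alpha^2$. Since $B_0\subset B$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(Upper bound)} Fix a feedback model and a convex test function $\varphi$. By convexity,
\[
\E\varphi(S)\le\frac1n\sum_l\E\varphi\big(\sqrt n\,\Sigma(p_l)^{1/2}\epsilon_l\big)\le\hE[\varphi(\sqrt n\,W)],
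\]
so $K(m,n)\le\sqrt n$.

For the logarithmic bound we peel along level sets. Since $S$ and $Z_p$ are centred, we may subtract a supporting affine function at the origin and assume $\varphi\ge\varphi(0)=0$. Let $a>\hE[\varphi(W)]$, and let $K_1=C\log(2m)$ be the factor in Proposition~\ref{prop:set}. For $j\ge3$, Markov's inequality shows that $B=\{\varphi\le2^ja\}$ satisfies the hypothesis of that proposition with $\alpha=2^{-j}$. Hence $\PP(\varphi(S/K_1)>2^ja)\le4^{-j}$, and
\[
\E\varphi(S/K_1)\le8a+\sum_{j\ge3}2^{j+1}a\,4^{-j}\le9a .
\]
Convexity and $\varphi(0)=0$ give $\E\varphi(S/(9K_1))\le a$. Let $a$ decrease to $\hE[\varphi(W)]$, and apply the result to $\varphi(9K_1\,\cdot)$. This proves $K(m,n)\le9K_1$ for finite $n$, and \eqref{eq:clt} extends it to $n=\infty$.

\medskip
\textbf{(Lower bound)} Let $L=\lfloor\min\{\sqrt n,(\log_2m)/34\}\rfloor$. If $L=0$, then $m<2^{34}$, and it is enough that $\hE[|S_n|]\ge\hE[|W|]>0$. If $L\ge1$, Theorem~\ref{thm:example} shows that any admissible $K$ satisfies
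\[
L/\sqrt\pi\le\hE[\|S_n\|_L]\le K\,\hE[\|W\|_L]\le CK .
\]
Since $L\ge c\min\{\sqrt n,\log(2m)\}$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnaudon et al.(2008)]{abp2008}
Arnaudon, M., Breton, J.-C. and Privault, N. (2008). Convex ordering for random vectors using predictable representation. arXiv:0801.4621.

\bibitem[Asadi et al.(2018)]{aav2018}
Asadi, A. R., Abbe, E. and Verd\'u, S. (2018). Chaining mutual information and tightening generalization bounds. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Bayraktar and Munk(2015)]{bm2015}
Bayraktar, E. and Munk, A. (2015). Comparing the $G$-normal distribution to its classical counterpart. arXiv:1407.5139.

\bibitem[Ben-David et al.(2009)]{bps2009}
Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. \emph{Conference on Learning Theory}.

\bibitem[Block et al.(2022)]{bdgr2022}
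Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. \emph{Conference on Learning Theory}.

\bibitem[Boucheron et al.(2013)]{blm2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Fan(1953)]{fan1953}
Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 42--47.

\bibitem[Guruswami and Indyk(2001)]{gi2001}
Guruswami, V. and Indyk, P. (2001). Expander-based constructions of efficiently decodable codes. \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Jourdain and Pag\`es(2024)]{jp2024}
Jourdain, B. and Pag\`es, G. (2024). Convex comparison of Gaussian mixtures. arXiv:2410.07958.

\bibitem[Li et al.(2021)]{lky2021}
Li, Y., Kulperger, R. and Yu, H. (2021). Semi-$G$-normal: a hybrid between normal and $G$-normal (full version). arXiv:2104.04910.

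\bibitem[Littlestone(1988)]{littlestone1988}
Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 285--318.

\bibitem[Liu(2025)]{liu2025}
Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

\bibitem[Peng(2019)]{peng2019}
Peng, S. (2019). \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.

\bibitem[Raghavendra and Tan(2012)]{rt2012}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Rakhlin et al.(2015)]{rst2015}
Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161, 111--153.

\bibitem[Rudelson and Vershynin(2006)]{rv2006}
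Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 603--648.

\bibitem[Russo and Zou(2016)]{rz2016}
Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

\bibitem[Tishby et al.(1999)]{tpb1999}
Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. \emph{Allerton Conference on Communication, Control, and Computing}.

\bibitem[van Handel(2025)]{vh2025}
van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

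\bibitem[Wenzel(2002)]{wenzel2002}
Wenzel, J. (2002). Uniformly convex operators and martingale type. \emph{Rev. Mat. Iberoamericana} 18, 211--230.

\end{thebibliography}

\end{document}
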